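# What Empirical Mean–Covariance Trajectories Are Worth in LQG Mean Field Games: One, Two and Three Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inverse problems for Linear-Quadratic-Gaussian (LQG) Mean Field Games (MFGs) in which an observer sees, in continuous time, only the empirical mean and covariance of finitely many sampled agents. The parameters are bounded in spectral norm, and the control and noise matrices are uniformly invertible. No rank condition is imposed on the game, and no constant depends on the state dimension $n$. We show that three suitably chosen, sufficiently dispersed populations of $N\gtrsim n$ agents are as informative as individual tracking, up to a constant factor in $N$. A randomized procedure that does not know the costs converts their moment curves into order $N$ independent equilibrium paths, with exponentially small error in total variation. For well-conditioned initial laws fixed independently of the game, two populations are worth at most order $n+N/n^2$ paths in the worst case, and one population at most order $n$. With known dynamics and fixed dispersion, we then prove that recovering the feedback gain to small Frobenius error $\varepsilon$ takes order $n^2/\varepsilon^2$ agents with three populations, at least order $n^3/\varepsilon^2$ with two, and is impossible with one. Recovering the control for all initializations takes exactly $n$ populations when $n\ge4$. Convex programs attain the optimal rates and return admissible costs.## 1. Introduction

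Mean Field Games [1, 2] explain the evolution of a population through the incentives of its members. Calibrating such a model requires the reverse step, and the available data are often aggregates computed on a finite sample of individuals. It is then natural to ask how much is lost by not seeing the individuals themselves.

Lambrecht and Laurière [3] studied the LQG case with exact mean–covariance trajectories. Under rank conditions on the unknown game, they recover the gain from two trajectories and consistent costs from $n$ trajectories. Their reconstruction differentiates the data several times and solves a semidefinite program on an exact kernel. They report numerical sensitivity and leave noisy data, including sampling effects, as an open problem.

Most related work uses individual trajectories or policies. This is the case in inverse linear-quadratic control [4], in inverse LQG games [5], and in the minimax theory of Liao, Fang, Yang and Tarokh [6] for entropy-regularized MFGs. For population data, Zhang and Ringh [7] construct a consistent estimator for non-interacting agents in discrete time with a known control cost. Guan et al. [8] prove generic identifiability of time-homogeneous linear diffusions from exact marginals, and [9] treats parametric MFGs with common noise by Bayesian methods. To our knowledge, no earlier result compares moment data with individual data in LQG MFGs, or gives minimax rates for the problem of [3].

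Our contributions are as follows. We work with $n\ge4$, the bounded class of games in Definition 1, and initial covariances between $sI$ and $4sI$, where $s$ exceeds a dimension-free constant. The initial laws do not depend on the game, and the same sampled agents are followed throughout.

First, we compare the two kinds of data in the sense of Le Cam [10]. From the moment curves of three suitable populations of $N\ge Cn$ agents, we simulate $cN$ independent labelled agents, up to total variation $Ce^{-cN}$ (Theorem 1). Every estimator or test for individual paths can therefore be run on aggregate data, at the price of a constant factor in sample size. Second, we show that this fails with fewer populations (Theorem 2). Third, we obtain the sample complexity of recovering controls and costs, without logarithmic factors, when the dynamics are known and $s\varepsilon^2$ is small (Theorem 3).

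| Populations | Paths that can be simulated for every game | Agents needed for gain error $\varepsilon$ |
|---|---|---|
| 1 | $\lesssim n$ | impossible |
| 2 | $\lesssim n+N/n^2$ | $\gtrsim n^3/(s\varepsilon^2)$ |
| 3 or more | $\gtrsim N$ | $\asymp n^2/(s\varepsilon^2)$ |

The bounds for two populations are attained when $s\gtrsim n$ and $N\gtrsim n^3$.

Two covariance matrices can be diagonalized together, and close generalized eigenvalues then hide rotations. This difficulty is familiar in source separation [11]. Three matrices can instead satisfy a spectral gap inequality of the kind that defines quantum expanders [12, 13], whose use in covariance estimation appears in [14]. We prove the version we need directly, using the spectral slicing trick of Connes [15]. Our final fit of the costs minimizes an optimality residual, as in [16].

Section 2 sets up the problem. Section 3 studies the conditioning of the covariance equations. Section 4 contains the main results, and Section 5 concludes. Appendix A recalls three standard facts.

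## 2. Background and problem setting

**Notation.** We write $X^\dagger$ for the transpose, $\|X\|$ for the spectral norm, $|X|$ for the Frobenius or Euclidean norm, and $[X,Y]=XY-YX$. For a curve, $|X|_{L^2}^2=\int_0^T|X_t|^2dt$. The space of symmetric matrices is $\mathbb S^n$, and $\mathbf 1$ is the vector of ones.

Covariances of random matrices are operators for the Frobenius inner product. The *rate* of a continuous martingale is the time derivative of its quadratic covariation operator. A matrix martingale $\mathcal M$ has *level* $\theta$ if, for every vector $v$, the rate of $\mathcal Mv$ has trace at most $\theta|v|^2$. In that case, for adapted matrices $V_t$,
$$
\mathbb E\Big|\int_0^Td\mathcal M_t\,V_t\Big|^2\le\theta\,\mathbb E|V|_{L^2}^2. \tag{1}
$$

We fix $T>0$ and $a\ge5$, and assume $n\ge4$. Unless stated otherwise, the positive constants $c,C,s_0,\varepsilon_0$ depend only on $a$ and $T$. The values of $c$ and $C$ may change from line to line.

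### 2.1 Dynamics and equilibrium

We use the model of [3]. An agent follows $dX_t=(AX_t+B\alpha_t)dt+\sigma dW_t$ in $\mathbb R^n$, with $X_0\sim\mathcal N(\bar x_0,\Sigma_0)$. Given the population mean $\bar x_t$, the agent minimizes
$$
\mathbb E\Big[\int_0^T\big(X_t^\dagger QX_t+\alpha_t^\dagger R\alpha_t+X_t^\dagger\bar Q\bar x_t\big)dt+X_T^\dagger Q_TX_T+X_T^\dagger\bar Q_T\bar x_T\Big].
$$

**Definition 1.** The class $\Gamma_a$ consists of the games $\gamma=(\gamma_1,\gamma_2)$ with $\gamma_1=(A,B,\sigma)$ and $\gamma_2=(R,Q,Q_T,\bar Q,\bar Q_T)\in(\mathbb S^n)^5$ such that
$$
\|A\|,\ \|B^{\pm1}\|,\ \|\sigma^{\pm1}\|\le a,\qquad a^{-1}I\preceq R\preceq aI,\qquad 0\preceq Q,Q_T,\bar Q,\bar Q_T\preceq aI .
$$

Let $S=BR^{-1}B^\dagger$ and $F_t=A-SP_t$. The equilibrium is the unique solution [3] of
$$
\begin{aligned}
-\dot P&=PA+A^\dagger P-PSP+Q, & P_T&=Q_T,\\
\dot{\bar x}&=F\bar x-Sr,\qquad -\dot r=F^\dagger r+\tfrac12\bar Q\bar x,\quad & r_T&=\tfrac12\bar Q_T\bar x_T .
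\end{aligned}
$$
The optimal control is $-\tilde P_tX_t-\tilde r_t$, where $\tilde P=R^{-1}B^\dagger P$ and $\tilde r=R^{-1}B^\dagger r$. An equilibrium agent thus satisfies
$$
dX_t=(F_tX_t-B\tilde r_t)\,dt+\sigma dW_t . \tag{2}
$$

Let $\Psi[R,Q,Q_T]$ be the matrix curve whose columns are the optimal trajectories, started from the basis vectors, of the problem without noise or interaction. Set
$$
\Phi=\Psi[R,Q,Q_T],\qquad \bar\Phi=\Psi[R,\ Q+\tfrac12\bar Q,\ Q_T+\tfrac12\bar Q_T].
$$
Then $\dot\Phi=F\Phi$. Moreover $\bar x_t=\bar\Phi_t\bar x_0$, because $P\bar x+r$ solves the adjoint equation of the second problem. Hence $\tilde r_t=\tilde H_t\bar x_0$, where
$$
B\tilde P=A-\dot\Phi\Phi^{-1},\qquad B\tilde H=F\bar\Phi-\dot{\bar\Phi}. \tag{3}
$$
The covariance is
$$
\Sigma_t=\Phi_t(\Sigma_0+\mathcal W_t)\Phi_t^\dagger,\qquad \mathcal W_t=\int_0^t\Phi_u^{-1}\sigma\sigma^\dagger(\Phi_u^{-1})^\dagger du. \tag{4}
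$$
Comparison with the zero control gives $0\preceq P_t\preceq CI$ in both problems. Therefore $F$, $\Phi^{\pm1}$, $\bar\Phi$, $\dot\Phi$, $\dot{\bar\Phi}$ and $\mathcal W$ have spectral norm at most $C$.

### 2.2 Objectives

**Definition 2.** A **design** with $k$ populations and dispersion $s\ge1$ consists of sample sizes $N_1,\dots,N_k$ and initializations satisfying
$$
sI\preceq\Sigma_0^i\preceq4sI,\qquad|\bar x_0^i|^2\le sn .
$$
It is known to the observer and does not depend on $\gamma$. From population $i$, $N_i$ agents are sampled. They follow (2), and all sampled agents are independent. If $\mathbf X_t^i$ is the $n\times N_i$ matrix of their states, the **data** are the curves
$$
\hat x_t^i=\frac{\mathbf X_t^i\mathbf 1}{N_i},\qquad \hat\Sigma_t^i=\frac{\mathring{\mathbf X}_t^i(\mathring{\mathbf X}_t^i)^\dagger}{N_i},\qquad t\in[0,T],
$$
where $\mathring{\mathbf X}^i=\mathbf X^i-\hat x^i\mathbf 1^\dagger$.

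We consider four questions. The last three are finite-sample forms of those in [3].

- **(Q0)** How many individually tracked agents can the data replace?
- **(Q1)** How many populations and agents are needed to estimate the gain $\tilde P$?
- **(Q2)** How many are needed to estimate the control for every initialization?
- **(Q3)** Can admissible costs be fitted at the same accuracy?

We measure errors by
$$
d_1=|\tilde P-\tilde P'|_{L^2},\qquad d_2^2=d_1^2+|\tilde H-\tilde H'|_{L^2}^2 .
$$
For centered populations $\tilde r=0$, so $d_1$ measures the whole control. By Grönwall's lemma, two games with the same dynamics satisfy, for every initialization,
$$
\sup_t|\bar x_t-\bar x_t'|\le Cd_2|\bar x_0|,\qquad \sup_t|\Sigma_t-\Sigma_t'|\le Cd_1(1+\|\Sigma_0\|).
$$

**Definition 3.** For $j=1,2$, let $\mathsf N_j(k)$ be the least total sample size for which some design, with at most $k$ populations and dispersion $s$, admits an estimator with $d_j$-error at most $\varepsilon$ with probability at least $3/4$ for every $\gamma\in\Gamma_a$. The estimator is given $\gamma_1$ and may return arbitrary curves.

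## 3. Conditioning of the covariance equations

For a tuple $\boldsymbol\Sigma=(\Sigma^i)_i$ of symmetric matrices, define
$$
\kappa(\boldsymbol\Sigma)X=(X\Sigma^i+\Sigma^iX^\dagger)_i,\qquad \operatorname{gap}(\boldsymbol\Sigma)=\min_{|X|=1}|\kappa(\boldsymbol\Sigma)X| .
$$
The first rank condition of [3] says that this gap is positive along the equilibrium. We need a bound that is uniform in the game and the dimension.

For tuples of length at most three, changing each matrix by at most $\eta$ in spectral norm changes the gap by at most $4\eta$. Also, componentwise,
$$
\kappa(L\boldsymbol\Sigma L^\dagger)X=L\big(\kappa(\boldsymbol\Sigma)(L^{-1}XL)\big)L^\dagger , \tag{5}
$$
so a congruence with $\|L^{\pm1}\|\le C$ changes the gap by a bounded factor.

### 3.1 Three perturbed covariances

Let $G_2,G_3$ be independent, with $\sqrt{n/2}\,G_j$ standard Gaussian in $\mathbb S^n$.

**Lemma 1.** *For every $b\ge1$ there is $g(b)>0$ with the following property. Let $C^1,C^2,C^3\in\mathbb S^n$ satisfy $C^1\succeq I$ and $\|C^i\|\le b$. With probability at least $1-e^{-n}$, we have $\|G_2\|,\|G_3\|\le6$ and*
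$$
\operatorname{gap}\big(C^1,\ C^2+G_2/6,\ C^3+G_3/6\big)\ge g(b).
$$

*Proof.* Constants in this proof depend only on $b$. The largest eigenvalue of $\pm G_j$ has mean at most $2$. By Gaussian concentration, the norm bounds fail with probability at most $4e^{-4n}$.

Put $E_j=(C^1)^{-1/2}(C^j+G_j/6)(C^1)^{-1/2}$. These are independent Gaussian elements of $\mathbb S^n$ with covariance at least $c/n$, and $\|E_j\|\le b+1$ when the norm bounds hold. By (5), it suffices to bound $\operatorname{gap}(I,E_2,E_3)$. The first component of $\kappa$ controls the symmetric part of $X$. It therefore suffices to prove
$$
|[K,E_2]|+|[K,E_3]|\ge c|K|\quad\text{for all skew-symmetric }K. \tag{6}
$$

*Step 1: a net.* For $1\le r\le n/2$, let $\mathcal J_r$ be the set of skew-symmetric $J$ of rank $2r$ with $J^3=-J$. Put $p=2r(n-2r)+r(r-1)$. We claim that, for $\delta\in(0,1)$, $\mathcal J_r$ contains a Frobenius $\delta\sqrt r$-net of size at most $C^{nr}\delta^{-p}$.

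Each $J\in\mathcal J_r$ equals $UJ_*U^\dagger$, where $J_*$ is fixed and $U$ is an $n\times2r$ matrix with orthonormal columns. A volume argument for $U$ covers $\mathcal J_r$ by $C^{nr}$ spectral-norm balls of radius $1/12$ with centers in $\mathcal J_r$.

Fix one center $J_0$ and define, on skew-symmetric matrices,
$$
\mathcal L\Delta=\Delta+J_0^2\Delta+J_0\Delta J_0+\Delta J_0^2 .
$$
Decompose matrices in blocks along the range and the kernel of $J_0$. Then $\mathcal L$ equals $1$ on the kernel block and $0$ on the off-diagonal blocks. On the range block it equals $-2$ on matrices commuting with $J_0$ and $0$ on those anticommuting with it. Thus $\dim\ker\mathcal L=p$.

If $J,J'$ lie in the ball and $\Delta=J-J'$, then
$$
\Delta+J^2\Delta+J\Delta J'+\Delta J'^2=0,
$$
so $|\mathcal L\Delta|\le|\Delta|/2$. The orthogonal projection on $\ker\mathcal L$ therefore shrinks distances in this part of $\mathcal J_r$ by a factor of at most $2$. Since $|J|=\sqrt{2r}$, a $\delta\sqrt r$-separated subset of this part has at most $(C/\delta)^p$ points. The claim follows.

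*Step 2: a union bound.* Fix $J\in\mathcal J_r$. In the same block decomposition, the map $E\mapsto[J,E]$ on $\mathbb S^n$ has singular value $1$ with multiplicity $2r(n-2r)$ and singular value $2$ with multiplicity $r(r+1)$. Its rank is $q=p+2r$, and $nr/2\le q\le2nr$.

The pair $([J,E_2],[J,E_3])$ is thus Gaussian in a space of dimension $2q$, with density at most $(Cn)^q$. Its norm is below $(3b+5)\delta\sqrt r$ with probability at most
$$
(C\delta^2nr/q)^q\le(C\delta)^{2q}.
$$
Summing over the nets and over $r$ gives at most $\sum_r(C\sqrt\delta)^{nr}$, which is below $e^{-n}/2$ for a small constant $\delta$. Passing from the nets to $\mathcal J_r$, we obtain, with probability at least $1-e^{-n}$,
$$
|[J,E_2]|^2+|[J,E_3]|^2\ge\delta^2|J|^2\quad\text{for all }r\text{ and all }J\in\mathcal J_r . \tag{7}
$$

*Step 3: slicing.* Let $K$ be skew-symmetric. For $u>0$, put $f_u(x)=\operatorname{sgn}(x)1_{\{x^2>u\}}$ and $J_u=-\mathrm if_u(\mathrm iK)$. Each $J_u$ is zero or belongs to some $\mathcal J_r$, and $\int_0^\infty|J_u|^2du=|K|^2$. Checking equal and opposite signs separately gives
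$$
\int_0^\infty(f_u(x)-f_u(y))^2du\le|x-y|\,(|x|+|y|).
$$
In an eigenbasis of $\mathrm iK$, the Cauchy–Schwarz inequality now yields
$$
\int_0^\infty|[J_u,E_j]|^2du\le2\|E_j\|\,|K|\,|[K,E_j]| .
$$
Integrating (7) over $u$ proves (6). ∎

### 3.2 Designs that work for every game

**Definition 4.** A design has **type 3** and size $N$ if $s\ge s_0$, its first three populations have $N$ agents each, and
$$
\operatorname{gap}(\Sigma_0^1,\Sigma_0^2,\Sigma_0^3)\ge g(3)s .
$$
It has **type 2** and size $N$ if $s\ge s_0n$, its first two populations have $N$ agents each, and
$$
\Sigma_0^1=sI,\qquad \Sigma_0^2=s\operatorname{diag}(1+j/n)_{j\le n}.
$$
We set $\lambda=1$ for type 3 and $\lambda=n$ for type 2. Covariance tuples below refer to these first three or two populations.

Type 3 designs exist and need no fine tuning. Take any three matrices between $2I$ and $3I$, perturb two of them as in Lemma 1, and multiply by $s$. This succeeds with probability at least $1-e^{-n}$.

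**Lemma 2.** *For $s_0$ large enough, the following holds for both types, all $\gamma\in\Gamma_a$ and all $t$. If $\|\Sigma'^i-\Sigma_t^i\|\le cs/\lambda$ for every $i$, then $\kappa=\kappa(\boldsymbol\Sigma')$ is injective. Moreover, if $\kappa^+$ is its pseudo-inverse, $\xi$ is standard Gaussian and $X=\kappa^+\xi$, then*
$$
\operatorname{Cov}(X)\preceq\frac{C\lambda^2}{s^2}\,\mathrm{Id},\qquad \mathbb E|Xv|^2\le\frac{Cn\lambda}{s^2}|v|^2\quad(v\in\mathbb R^n).
$$

*Proof.* By (4), $\Sigma'^i=\Phi_t(\Sigma_0^i+e^i)\Phi_t^\dagger$ with $\|e^i\|\le C+Ccs/\lambda\le\eta s/\lambda$. Here $\eta$ is as small as we wish if $s_0$ is large and $c$ is small. For type 3 this gives $\operatorname{gap}(\boldsymbol\Sigma')\ge cs$, and both bounds follow.

For type 2, write $\Sigma'^1=sLL^\dagger$ and $\Sigma'^2=sL\Lambda L^\dagger$, with $\|L^{\pm1}\|\le C$ and $\Lambda$ diagonal and increasing. The min–max principle gives $|\Lambda_j-1-j/n|\le1/(4n)$. For any matrix $Z$,
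$$
(Z\Lambda+\Lambda Z^\dagger)_{jl}-\Lambda_j(Z+Z^\dagger)_{jl}=(\Lambda_l-\Lambda_j)Z_{jl}.
$$
Set $\pi_{jj}=1$ and $\pi_{jl}=(j-l)^2/n^2$ for $j\ne l$. By (5),
$$
|\kappa(LZL^{-1})|^2\ge cs^2\sum_{j,l}\pi_{jl}Z_{jl}^2 .
$$
Hence $\kappa$ is injective, and $L^{-1}XL$ has covariance at most $Cs^{-2}\operatorname{diag}(1/\pi_{jl})$. Both bounds follow because $\sum_j1/\pi_{jl}\le Cn^2$ for every $l$. ∎

**Remark 1.** For three populations, large dispersion is needed only to make one design serve all games at once. Fix a game and any $s\ge1$, and draw the design at random as above. Apply Lemma 1 to $C^i+\mathcal W_t/s$ on a time grid of bounded size, and use the Lipschitz continuity of the gap. With probability at least $1-Ce^{-n}$, Lemma 2 then holds for this game with $\lambda=1$. So do the upper bounds derived from it below.

### 3.3 An exact regression equation

Itô's formula gives
$$
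d\hat\Sigma^i=\big(F\hat\Sigma^i+\hat\Sigma^iF^\dagger+(1-\tfrac1N)\sigma\sigma^\dagger\big)dt+\tfrac1N\big(\sigma\,d\mathbf W^i(\mathring{\mathbf X}^i)^\dagger+\mathring{\mathbf X}^i(d\mathbf W^i)^\dagger\sigma^\dagger\big). \tag{8}
$$
As long as $\kappa(\hat{\boldsymbol\Sigma}_t)$ is injective, the observer can compute
$$
Y_t=\int_0^t\kappa(\hat{\boldsymbol\Sigma}_u)^+\big(d\hat\Sigma_u^i-(1-\tfrac1N)\sigma\sigma^\dagger du\big)_i .
$$

**Lemma 3.** *Take a design of type 3 or 2 with $N\ge Cn\lambda^2$. For each $\gamma\in\Gamma_a$, there is a stopping time $\tau$ of the covariance curves with $\mathbb P(\tau\le T)\le Ce^{-cN/\lambda^2}$ such that, before $\tau$,*
$$
dY_t=F_t\,dt+d\mathcal M_t .
$$
*The rate of the martingale $\mathcal M$ is a function of $\sigma$ and $\hat{\boldsymbol\Sigma}_t$ only, and it is at most $C\lambda^2/(sN)$. Moreover, $\mathcal M$ has level $Cn\lambda/(sN)$ and zero covariation with the empirical means.*

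*Proof.* Let $\tau$ be the first time at which $\|\hat\Sigma_t^i-\Sigma_t^i\|\ge cs/\lambda$ for some $i$. The process
$$
\Phi_t^{-1}\big(\hat\Sigma_t^i-(1-\tfrac1N)\Sigma_t^i\big)(\Phi_t^{-1})^\dagger
$$
is a martingale. The tail bound for $\tau$ follows from Fact A.1.

Tested against $V\in\mathbb S^n$, the martingale in (8) has rate
$$
\tfrac4N\operatorname{tr}(V\sigma\sigma^\dagger V\hat\Sigma^i)\le Cs|V|^2/N .
$$
Different populations are independent. Hence the rate of $\mathcal M$ is at most $(Cs/N)\,\kappa^+(\kappa^+)^*$, and Lemma 2 gives both bounds. The last assertion follows from $\mathring{\mathbf X}^i\mathbf 1=0$. ∎

## 4. Main results

### 4.1 High-level description

Lemma 3 supplies the unknown matrix $F_t$ plus a small noise of known covariance. We apply $dY_t$ to a cloud of synthetic agents, which gives each of them the correct drift. We then add just enough independent noise to make the total noise that of independent agents. This answers (Q0) without estimating any parameter.

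With two populations, there are order $n$ planes on which the two covariances are almost proportional. Rotations in these planes are almost invisible, and they can be produced by changing the costs. This gives the lower bounds.

For (Q1)–(Q3), we use the fact that $\Phi$ and $\bar\Phi$ solve second-order equations with constant coefficients. We estimate these curves without requiring their coefficients to be identifiable, and then fit the costs.

### 4.2 Simulation of individual paths

**Theorem 1.** *Take a design of type 3 or 2 with size $N$ and $k$ populations. Let $M\ge1$ and $w\in\mathbb R^{k\times M}$ satisfy*
$$
N\ge C\lambda^2(n+M),\qquad \big\|\operatorname{diag}(N_i^{-1/2})\,w\big\|\le\frac1{2a^2}.
$$
*For $l\le M$, choose a Gaussian initialization with mean $\sum_iw_{il}\bar x_0^i$ and covariance at most $4sI$.*

*There is a randomized procedure that turns the data into $M$ paths, and uses no parameter of the game except $\sigma$. For every $\gamma\in\Gamma_a$, the joint law of these paths is within total variation $Ce^{-cN/\lambda^2}$ of the law of $M$ independent equilibrium agents with the chosen initializations.*

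In particular, a type 3 design with $N\ge Cn$ yields $\lfloor cN\rfloor$ labelled agents from each of its three populations, jointly. For this, take the columns of $w$ to be basis vectors.

*Proof.* Let $\hat{\mathbf x}$, $\bar{\mathbf x}$ and $\tilde{\mathbf r}$ be the $n\times k$ matrices with columns $\hat x^i$, $\bar x^i$ and $\tilde r^i$. By (2),
$$
d(\hat{\mathbf x}w)=(F\hat{\mathbf x}w-B\tilde{\mathbf r}w)\,dt+d\mathcal B ,
$$
where $\mathcal B$ is a Brownian motion with known rate at most $1/(4a^2)$. Since $\tilde r$ is linear in the initial mean, the columns of $\tilde{\mathbf r}w$ are the offsets of the chosen initializations.

For an $n\times M$ matrix $Z$, let $\mathcal C_t(Z)$ be the rate of $d\mathcal M_t\,Z+d\mathcal B_t$. The observer knows it by Lemma 3. Let $\mathcal D$ be the operator $V\mapsto\sigma\sigma^\dagger V$ on $n\times M$ matrices, so that $\mathcal D\succeq a^{-2}\mathrm{Id}$.

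Draw the columns of $\Xi_0$ independently from the chosen initial laws, and draw an independent matrix Brownian motion $\mathbf W'$. With $Z_t=\Xi_t-\hat{\mathbf x}_tw$, solve
$$
d\Xi_t=dY_t\,Z_t+d(\hat{\mathbf x}_tw)+\big(\mathcal D-\mathcal C_t(Z_t)\big)^{1/2}d\mathbf W'_t . \tag{9}
$$
The coefficients are smooth on the open set where $\kappa(\hat{\boldsymbol\Sigma}_t)$ is injective and $\mathcal D\succ\mathcal C_t(Z_t)$. The procedure returns $\Xi$ if the solution exists in this set up to time $T$. Otherwise it returns arbitrary paths.

Let $\tau'$ be the minimum of $\tau$ and the first time at which $\|Z_t\|^2\ge c_1sN/\lambda^2$. For a small constant $c_1$, before $\tau'$,
$$
\mathcal C_t(Z_t)\preceq\Big(\frac{C\lambda^2}{sN}\|Z_t\|^2+\frac1{4a^2}\Big)\mathrm{Id}\preceq\frac1{2a^2}\mathrm{Id}.
$$
So (9) is well defined until $\tau'$. Its drift is
$$
FZ+F\hat{\mathbf x}w-B\tilde{\mathbf r}w=F\Xi-B\tilde{\mathbf r}w,
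$$
and its martingale part has rate exactly $\mathcal D$.

Let $\Xi^\circ$ equal $\Xi$ until $\tau'$ and continue with drift $F\Xi^\circ-B\tilde{\mathbf r}w$ and noise $\sigma d\mathbf W'$. By Lévy's characterization, its martingale part is $\sigma$ times a standard matrix Brownian motion independent of $\Xi_0$. Thus $\Xi^\circ$ has exactly the target law. The total variation error is at most $\mathbb P(\tau'\le T)$.

Finally, $\Phi^{-1}(\Xi^\circ-\bar{\mathbf x}w)$ and $\Phi^{-1}(\hat{\mathbf x}-\bar{\mathbf x})w$ are centered Gaussian martingales with covariance at most $Cs\,\mathrm{Id}$. Since $N\ge C\lambda^2(n+M)$, Fact A.1 gives
$$
\mathbb P\Big(\sup_t\|\Xi_t^\circ-\hat{\mathbf x}_tw\|^2\ge c_1sN/\lambda^2\Big)\le Ce^{-cN/\lambda^2}.
$$
Together with Lemma 3, this proves the theorem. ∎

**Remark 2.** For the observed initializations, the proof uses only that the drift is affine with deterministic coefficients, and that $\|F_t\|$ and $\|\sigma^{\pm1}\|$ are bounded. Under these bounds, the conclusion also covers singular $B$, time-dependent costs and non-optimal linear feedback.

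### 4.3 One and two populations

The fluctuations of an empirical covariance carry information that its expectation does not. The next lemma bounds this extra information uniformly in the sample size.

**Lemma 4.** *Let $N$ independent agents solve $dX=FX\,dt+dW$ from a Gaussian law, with mean $\bar x_t$ and covariance $csI\preceq\Sigma_t\preceq CsI$. Let $\Delta$ satisfy $\Delta\bar x_t=0$ for all $t$. Let $\mathbb P$ be the law of $(\hat x,\hat\Sigma)$, and let $\mathbb P'$ be its law when $F$ is replaced by $F-\Delta$. Then*
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{CN}s\sup_t|\Delta\Sigma_t+\Sigma_t\Delta^\dagger|^2+Csn|\Delta|^2 .
$$

*Proof.* Fact A.2, applied to the labelled paths, gives the bound $CsN|\Delta|^2$. We may therefore assume $N\ge C_0n$ with $C_0$ large.

Call a configuration $\mathbf X$ good if $csI/2\preceq\hat\Sigma\preceq2CsI$. On good configurations, put
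$$
K=\tfrac12(\Delta\hat\Sigma-\hat\Sigma\Delta^\dagger),\qquad \Omega=\tfrac1N\mathring{\mathbf X}^\dagger\hat\Sigma^{-1}K\hat\Sigma^{-1}\mathring{\mathbf X},
$$
and put $\Omega=0$ elsewhere. Then $\Omega$ is skew-symmetric and $\Omega\mathbf 1=0$. On good configurations $\mathbf X\Omega=K\hat\Sigma^{-1}\mathring{\mathbf X}$, so $\mathbf X\Omega$ has linear growth.

Consider the weak solution of
$$
d\mathbf X=\big((F-\Delta)\mathbf X+\mathbf X\Omega\big)dt+d\mathbf W . \tag{10}
$$
Define $O$ by $\dot O=-\Omega O$ and $O_0=I$. This matrix is orthogonal and fixes $\mathbf 1$. The process $\mathbf XO$ solves (10) without the $\Omega$ term, for the Brownian motion $\int d\mathbf W\,O$. It has the same empirical mean and covariance as $\mathbf X$. Hence the moments of (10) have law $\mathbb P'$.

By data processing and Fact A.2,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac12\int_0^T\mathbb E|\Delta\mathbf X-\mathbf X\Omega|^2dt,
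$$
where the expectation is under the original Gaussian dynamics. On good configurations,
$$
|\Delta\mathbf X-\mathbf X\Omega|^2=N|\Delta\hat x|^2+\tfrac N4\big|(\Delta\hat\Sigma+\hat\Sigma\Delta^\dagger)\hat\Sigma^{-1/2}\big|^2 .
$$
On the others, the second term is replaced by $N|\Delta\hat\Sigma^{1/2}|^2$. By Fact A.1, that contribution has expectation at most $CsNe^{-cN}|\Delta|^2$. Gaussian moment formulas give
$$
N\,\mathbb E|\Delta\hat x|^2\le Cs|\Delta|^2,\qquad \mathbb E|\Delta(\hat\Sigma-\Sigma)|^2\le Cs^2n|\Delta|^2/N .
$$
The lemma follows. ∎

Below, $d_H$ is the Hamming distance.

**Lemma 5.** *Take any design with $k\le2$ and $N$ agents in total, and let $0<h\le c$. There are an integer $m\ge n/16$ and games $\gamma_\omega\in\Gamma_a$, $\omega\in\{0,1\}^m$, with common dynamics, such that*
$$
d_1(\gamma_\omega,\gamma_{\omega'})^2\ge\tfrac12Th^2d_H(\omega,\omega').
$$
*If $d_H(\omega,\omega')=1$, the divergence between the laws of the data is at most $Csh^2(n+N/n^2)$. For $k=1$, it is at most $Csh^2n$.*

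*Proof.* Write $\Sigma_0^1=sLL^\dagger$ and $\Sigma_0^2=sL\Lambda L^\dagger$, where $\Lambda$ is diagonal and increasing, with entries in $[1/4,4]$. If $k=1$, take $\Lambda=I$. We have $\|L\|\le2$ and $\|L^{-1}\|\le1$. We work in the coordinates $L^{-1}x$.

Form $\lfloor n/4\rfloor$ disjoint blocks of four consecutive coordinates. On at least half of them, $\Lambda$ varies by at most $64/n$. Keep these $m$ blocks. In block $j$, choose orthonormal vectors $u_j,v_j$ orthogonal to the initial means. Set
$$
J_j=u_jv_j^\dagger-v_ju_j^\dagger,\qquad A=\sum_j(u_ju_j^\dagger-v_jv_j^\dagger),\qquad B=\sigma=I .
$$
On the plane $(u_j,v_j)$, with $z=h\omega_j$, take
$$
R=\begin{pmatrix}1&-z\\-z&1\end{pmatrix},\qquad P=\begin{pmatrix}3-z^2&-2z\\-2z&1+z^2\end{pmatrix}.
$$
On the orthogonal complement of these planes, take $R=I$ and $P=2I$. Finally, set
$$
Q=PR^{-1}P-PA-AP,\qquad Q_T=P,\qquad\bar Q=\bar Q_T=0 .
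$$
At $h=0$, $Q$ equals $3I$ on the planes and $4I$ on their complement. For small $h$, these games therefore belong to $\Gamma_5$ in the original coordinates.

The Riccati solution is the constant $P$, the offset vanishes, and
$$
F=A-R^{-1}P=-2I+h\sum_j\omega_jJ_j .
$$
The gain in the original coordinates is $(A-F)L^{-1}$, which gives the bound on $d_1$.

The means are $e^{-2t}\bar x_0^i$ and are annihilated by every $J_j$. The first covariance is a multiple of $I$. The second is $se^{tF}\Lambda e^{tF^\dagger}$ plus a multiple of $I$. Since $J_j$ commutes with $F$ and $F^\dagger$,
$$
[J_j,\Sigma_t^1]=0,\qquad|[J_j,\Sigma_t^2]|\le Cs/n .
$$
Apply Lemma 4 to each population with $\Delta=\pm hJ_j$. ∎

**Theorem 2.** *Take any design with $k\le2$ and $N$ agents in total. Suppose that a randomized procedure, given the data and $\gamma_1$, returns $M$ paths. Suppose that, for every $\gamma\in\Gamma_a$, their law is within total variation $1/10$ of that of $M$ independent agents of the first population. Then*
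$$
M\le Cn\quad\text{if }k=1,\qquad M\le C(n+N/n^2)\quad\text{if }k=2 .
$$

*Proof.* We may assume that $M$ exceeds a large constant. Use Lemma 5 with $h^2=C_1/(sM)$, and compare $\omega=0$ with $\omega=(1,0,\dots,0)$. For $M$ true agents, in the coordinates of that lemma, put
$$
U=\sum_{l\le M}\int_0^T\langle J_1X_t^l,dX_t^l\rangle,\qquad V=\sum_{l\le M}\int_0^T|J_1X_t^l|^2dt .
$$
Then $U-h\omega_1V$ is centered, with variance $\mathbb EV$. Each summand of $V$ has mean of order $s$ and variance at most $Cs^2$. By Chebyshev's inequality, with probability at least $0.95$,
$$
V\ge csM\qquad\text{and}\qquad|U-h\omega_1V|\le C\sqrt{sM}.
$$
For large $C_1$, the test $U>hV/2$ thus has both error probabilities at most $0.05$.

The two laws of the paths are therefore at total variation distance at least $0.9$, and the two laws of the data at distance at least $0.7$. By Pinsker's inequality, the divergence in Lemma 5 is at least a constant. This gives both bounds. ∎

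### 4.4 Optimal recovery of controls and costs

Eliminating the adjoint variable shows that $\Psi=\Psi[R,Q,Q_T]$ satisfies
$$
\ddot\Psi=(A-\mathcal A)\dot\Psi+(\mathcal AA+SQ)\Psi,\qquad\mathcal A=SA^\dagger S^{-1}.
$$
For a matrix curve $Z$, let $U[Z]_t$ be the $3n\times n$ matrix obtained by stacking $I$, $Z_t$ and $\int_0^tZ$. After one integration, each $\Psi\in\{\Phi,\bar\Phi\}$ satisfies $\dot\Psi=\Theta_*U[\Psi]$ for a constant matrix with $\|\Theta_*\|\le C_2$, where $C_2$ depends only on $a$ and $T$.

**Lemma 6.** *Let $\Psi\in\{\Phi,\bar\Phi\}$. Suppose that $Z_0=I$ and $dZ=(\dot\Psi+\xi)dt+d\mathcal N$, where $\mathcal N$ is a martingale of level $\theta$ and $\xi$ is adapted with $\mathbb E|\xi|_{L^2}^2\le n\theta$. Define*
$$
\hat\Theta\in\operatorname*{argmin}_{\|\Theta\|\le C_2}\ \Big\{|\Theta U[Z]|_{L^2}^2-2\Big\langle\Theta,\int_0^TdZ\,U[Z]^\dagger\Big\rangle\Big\},\qquad\hat\Psi_t=I+\int_0^t\hat\Theta U[Z]. \tag{11}
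$$
*Then $\mathbb E|\dot{\hat\Psi}-\dot\Psi|_{L^2}^2\le Cn\theta$.*

*Proof.* Put $D=U[Z]-U[\Psi]$ and $\Delta=\hat\Theta-\Theta_*$. By (1), $\mathbb E|D|_{L^2}^2\le Cn\theta$. Comparing the objective at $\hat\Theta$ and $\Theta_*$ gives
$$
\tfrac12|\Delta U[Z]|_{L^2}^2\le\langle\Delta U[Z],\xi-\Theta_*D\rangle_{L^2}+\Big\langle\Delta,\int d\mathcal N\,U[\Psi]^\dagger\Big\rangle+\Big\langle\Delta,\int d\mathcal N\,D^\dagger\Big\rangle . \tag{12}
$$

The rows of $U[\Psi]$ span a deterministic subspace of $L^2([0,T];\mathbb R^n)$ of dimension at most $3n$. Take an orthonormal basis $(e_l)$ of it, and set $\zeta^2=\sum_l|\int d\mathcal N\,e_l|^2$. Then $\mathbb E\zeta^2\le3n\theta$. Expanding the rows of $\Delta U[\Psi]$ in this basis bounds the second term of (12) by
$$
\zeta\,|\Delta U[\Psi]|_{L^2}\le\zeta\big(|\Delta U[Z]|_{L^2}+C|D|_{L^2}\big).
$$

For the third term, $|\Delta|\le C\sqrt n$, and (1) gives $\mathbb E|\int d\mathcal N\,D^\dagger|^2\le Cn\theta^2$. Its expected absolute value is thus at most $Cn\theta$.

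Young's inequality now yields $\mathbb E|\Delta U[Z]|_{L^2}^2\le Cn\theta$. We conclude from $\dot{\hat\Psi}-\dot\Psi=\Delta U[Z]+\Theta_*D$. ∎

For a curve $\Psi$ with $\Psi_0=I$ and $\dot\Psi\in L^2$, let $p$ solve $-\dot p=A^\dagger p+Q\Psi$ with $p_T=Q_T\Psi_T$. Define the residual
$$
\mathcal G(\Psi;R,Q,Q_T)=RB^{-1}(\dot\Psi-A\Psi)+B^\dagger p .
$$
It is linear in $(R,Q,Q_T)$. Given two such curves $\hat\Phi$ and $\hat{\bar\Phi}$, let $\hat\gamma_2$ minimize the convex quadratic function
$$
|\mathcal G(\hat\Phi;R,Q,Q_T)|_{L^2}^2+\big|\mathcal G\big(\hat{\bar\Phi};R,Q+\tfrac12\bar Q,Q_T+\tfrac12\bar Q_T\big)\big|_{L^2}^2 \tag{13}
$$
over the costs allowed in Definition 1.

**Lemma 7.** *For $\gamma\in\Gamma_a$, the game $\hat\gamma=(\gamma_1,\hat\gamma_2)$ satisfies*
$$
d_2(\hat\gamma,\gamma)\le C\Big(\big|\tfrac d{dt}(\hat\Phi-\Phi)\big|_{L^2}+\big|\tfrac d{dt}(\hat{\bar\Phi}-\bar\Phi)\big|_{L^2}\Big).
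$$
*If the second term of (13) is dropped, the same bound holds for $d_1$ without its second term.*

*Proof.* Column by column, $\mathcal G$ is half the gradient of the deterministic cost with respect to the control $B^{-1}(\dot\Psi-A\Psi)$. This gradient is affine and vanishes at the optimum. Its linear part lies between $a^{-1}\mathrm{Id}$ and $C\,\mathrm{Id}$ on $L^2$. Hence, for all costs under consideration,
$$
c\,\big|\dot\Psi-\dot\Psi[R,Q,Q_T]\big|_{L^2}\le|\mathcal G(\Psi;R,Q,Q_T)|_{L^2}\le C\,\big|\dot\Psi-\dot\Psi[R,Q,Q_T]\big|_{L^2}.
$$
Use the upper bound at the true costs and the lower bound at the minimizer. By the triangle inequality, the derivatives of the curves $\Phi,\bar\Phi$ of $\hat\gamma$ are within the stated distance of the true ones. All factors in (3) have bounded spectral norm, so the same bound holds for $\tilde P$ and $\tilde H$. ∎

**Theorem 3.** *Let $s\ge s_0$ and $0<\varepsilon\le\varepsilon_0/\sqrt s$.*

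1. *For the gain,*
$$
\mathsf N_1(1)=\infty,\qquad \mathsf N_1(2)\ge\frac{cn^3}{s\varepsilon^2},\qquad \frac{cn^2}{s\varepsilon^2}\le\mathsf N_1(k)\le\frac{Cn^2}{s\varepsilon^2}\quad(k\ge3).
$$
*If $s\ge s_0n$, then also $\mathsf N_1(2)\le Cn^3/(s\varepsilon^2)$.*

2. *For the control at all initializations,*
$$
\mathsf N_2(k)=\infty\quad(k<n),\qquad \frac{cn^2}{s\varepsilon^2}\le\mathsf N_2(k)\le\frac{Cn^2}{s\varepsilon^2}\quad(k\ge n).
$$

*The upper bounds are attained by games in $\Gamma_a$ obtained from the convex programs (11) and (13), which have $O(n^2)$ variables. The lower bound $cn^2/(s\varepsilon^2)$ holds even if all labelled paths are observed.*

*Proof.* *Upper bounds for the gain.* Take a design of type 3 or 2 with size $N=\lceil C_3n^2\lambda/(s\varepsilon^2)\rceil$, where $C_3$ is large. Then Lemma 3 applies. Put $\theta=n\lambda/(sN)$, so that $n\theta\le\varepsilon^2/C_3$.

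The observer solves $dZ=dY\,Z$ with $Z_0=I$, and applies (11) and (13). For the analysis, stop $Z$ at $\tau$ or when $|Z-\Phi|$ reaches $1$, and continue it by $dZ=FZ\,dt$. The modified process satisfies
$$
d(Z-\Phi)=F(Z-\Phi)\,dt+d\mathcal N,
$$
where $\mathcal N$ has level $C\theta$. The inequalities of Doob and Grönwall give $\mathbb E\sup_t|Z_t-\Phi_t|^2\le Cn\theta$. Thus the modification takes effect with probability at most $Cn\theta+Ce^{-cN/\lambda^2}$.

Lemma 6, with $\xi=F(Z-\Phi)$, shows that the curve $\hat\Phi$ computed from the modified process satisfies
$$
\mathbb E|\dot{\hat\Phi}-\dot\Phi|_{L^2}^2\le Cn\theta. \tag{14}
$$
Lemma 7 and Markov's inequality prove both upper bounds in part 1.

*Upper bound for all initializations.* Take a type 3 design with $n$ populations and $\bar{\mathbf x}_0=\sqrt{sn}\,I$. Give $\lceil N/n\rceil$ agents to each population after the third. The total sample size is at most $5N$. Put
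$$
E=\frac{\hat{\mathbf x}_0-\bar{\mathbf x}_0}{\sqrt{sn}},\qquad\bar Z_t=\frac{\hat{\mathbf x}_t}{\sqrt{sn}}-\hat\Phi_tE .
$$
By (2),
$$
\bar Z=\bar\Phi+(\Phi-\hat\Phi)E+V,\qquad dV=FV\,dt+d\bar{\mathcal N},\qquad V_0=0,
$$
where $\bar{\mathcal N}$ is a Brownian motion of level $Cn/(sN)=C\theta$.

For Gaussian agents, the mean curves are independent of the covariance curves. We may therefore include $\hat\Phi$ in the initial $\sigma$-field. Since $\mathbb E[EE^\dagger]\preceq4I$, (14) shows that $\bar Z$ satisfies the assumptions of Lemma 6, with $C\theta$ in place of $\theta$. Lemma 7 and Markov's inequality again conclude.

*Lower bounds for $k\le2$.* Use Lemma 5 with $h^2=64\varepsilon^2/(Tm)$. The separation required in Fact A.3 holds. The divergence between neighbors is at most
$$
Cs\varepsilon^2(1+N/n^3),
$$
and the term $N/n^3$ is absent if $k=1$. For small $\varepsilon_0$, Fact A.3 excludes every $N$ when $k=1$, and every $N\le cn^3/(s\varepsilon^2)$ when $k=2$.

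*Lower bound for every $k$.* Let $m=n(n-1)/2$ and $h^2=16\varepsilon^2/(Tm)$. Take $A=0$, $B=\sigma=R=I$, no interaction, and
$$
P_\omega=I+h\sum_{j<l}\omega_{jl}(e_je_l^\dagger+e_le_j^\dagger),\qquad Q=P_\omega^2,\qquad Q_T=P_\omega ,
$$
where $(e_j)$ is the standard basis. Since $hn\le1/2$, these games lie in $\Gamma_a$. Their gains are the constants $P_\omega$, so $d_1^2=2Th^2d_H$.

By Fact A.2, flipping $\omega_{jl}$ contributes $\frac12h^2\int_0^T\mathbb E(X_j^2+X_l^2)dt$ to the divergence for each labelled agent. As $\mathbb E|X_t|^2\le Csn$, the average divergence for $N$ agents in total is at most $CsNh^2$. Fact A.3 gives $N\ge cn^2/(s\varepsilon^2)$. This also bounds $\mathsf N_2$, since $d_2\ge d_1$.

*Necessity of $n$ populations.* If $k<n$, choose a unit vector $v$ orthogonal to all initial means. Take $A=Q=Q_T=\bar Q=0$ and $B=\sigma=R=I$, and compare $\bar Q_T=0$ with $\bar Q_T=vv^\dagger$. Both gains vanish, while $\tilde H$ equals $0$ in one game and $vv^\dagger/(2+T)$ in the other. The data have the same law, and $d_2=\sqrt T/(2+T)>2\varepsilon$. ∎

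## 5. Conclusion

For bounded LQG MFGs with nondegenerate noise, the empirical moment curves of three suitable populations lose only a constant factor relative to individual tracking, in every dimension. With initial laws fixed independently of the game, three is the least number with this property. The same analysis gives the sample complexity of recovering controls and admissible costs, with no rank condition on the game.

Some cases remain open. The hard games for two populations have dynamics that depend on the design, so our lower bounds do not cover designs tailored to given dynamics. The matching upper bounds for two populations require dispersion of order $n$. We have also not treated hidden state coordinates, fresh samples at each time, or the dependence of the constants on the horizon.

## Appendix A. Standard inequalities

**Fact A.1** (concentration; [17, Chapter 4]). Let $u\ge0$. A centered Gaussian $n\times M$ matrix $Z$ with covariance at most $v\,\mathrm{Id}$ satisfies
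$$
\mathbb P\big(\|Z\|^2>Cv(n+M+u)\big)\le2e^{-u}.
$$
The empirical covariance of $N$ independent Gaussian vectors with covariance $\Sigma\preceq vI$ satisfies
$$
\mathbb P\Big(\|\hat\Sigma-\Sigma\|>Cv\Big(\sqrt{\tfrac{n+u}N}+\tfrac{n+u}N\Big)\Big)\le2e^{-u}.
$$
Both bounds pass to suprema of continuous matrix martingales through Doob's inequality, in the form
$$
\mathbb P\Big(\sup_{t\le T}\|Z_t\|\ge2x\Big)\le x^{-1}\,\mathbb E\big(\|Z_T\|-x\big)_+ .
$$

**Fact A.2** (Girsanov; [18, Sections 3.5 and 5.3]). Let $b,b'$ be Borel drifts of linear growth. The equations $dX=b\,dt+dW$ and $dX=b'\,dt+dW$, with a common Gaussian initial law, have weak solutions whose laws satisfy
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac12\,\mathbb E_{\mathbb P}\int_0^T|b-b'|^2(t,X_t)\,dt .
$$

**Fact A.3** (Assouad; [19, Chapter 2]). Let parameters indexed by $\{0,1\}^m$ satisfy $d^2\ge32\varepsilon^2d_H/m$. Suppose that the divergence between the laws at neighboring vertices is at most $1/50$ on average. Then no estimator has $d$-error at most $\varepsilon$ with probability $3/4$ at every vertex.

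Indeed, rounding such an estimator to the nearest vertex gives expected Hamming error at most $m/8+m/4$. The inequalities of Assouad and Pinsker give an average expected Hamming error of at least $\frac m2(1-\frac1{10})$, a contradiction.
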